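\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Itr}{I_{\mathrm{tr}}}
\newcommand{\Ival}{I_{\mathrm{val}}}

\title{Optimal Semi-Supervised Ordinal Regression\\ for Every Input Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that is told the input distribution can imitate any semi-supervised learner.
Its minimax excess risk is therefore the limit for all methods that assume nothing about the labels.
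We prove that a single semi-supervised learner reaches this limit on all input distributions at once, with leading constant one and with the same number $n$ of labels.
This holds for every model and every bounded loss on a finite label set, including the absolute, zero-one and squared losses of ordinal regression.
The remainder is a Rademacher complexity at the total number $N$ of inputs, plus a term that depends only on the number of classes and on the ratio $n/N$.
Thus, beyond what uniform convergence requires, a number of unlabeled points \emph{linear} in $n$ is as good as infinitely many, to any fixed accuracy.
For the zero-one loss, the second term is $O(\sqrt{n/N})$ at the price of a factor arbitrarily close to one.
Finally, we construct models of randomized classifiers with negligible Rademacher complexity on which no learner improves this order.
\end{abstract}

\section{Introduction}

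In ordinal regression we predict a label from a finite ordered set, such as the stage of a disease or a credit grade (Pedregosa et al., 2017).
Labels of this kind are expensive, while inputs are often plentiful.
Most methods that use unlabeled inputs rely on a link between the input distribution and the labels, for example a cluster or manifold assumption.
Following Sakai et al.\ (2017), Tsuchiya et al.\ (2021) asked for a method that needs no such link and applies to any model and evaluation metric.
They gave an unbiased risk estimator, proved it consistent, and showed that it can have smaller variance than the supervised estimator.
In their experiments the gain stopped growing as unlabeled data were added, and they left open how to make better use of such data.
This raises two questions.
What is the best way to use unlabeled data without assumptions, and how much unlabeled data does it need?

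The standard benchmark is a learner that knows the input distribution $\mu$ (Benedek and Itai, 1991; Ben-David et al., 2008).
Results for this learner need not carry over to a finite unlabeled sample (G\"opfert et al., 2019).
One can build a cover of the model from unlabeled data (Balcan and Blum, 2010), but this matches an upper bound on the benchmark and not the benchmark itself.
Darnst\"adt and Simon (2011) gave a supervised learner that is competitive on most input distributions.
No supervised learner is competitive on all of them in general (Dudley et al., 1994; Darnst\"adt et al., 2013; Golovnev et al., 2019).
Dughmi and Pour (2026a) therefore weakened the benchmark to guarantees that can be certified from unlabeled data.
For noiseless binary classification they matched it up to a constant factor and a small additive error, using quadratically many samples.
Their sequel (2026b) studies this benchmark for semi-supervised learners.
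To our knowledge, no learner was known to attain the benchmark itself for general models and losses with arbitrary labels.

We give such a learner.
It treats the pool of all $N$ observed inputs as the population and plays the minimax strategy for that finite population.
Let $M_n(\mu)$ be the minimax excess risk with $n$ labels when $\mu$ is known.
On every $\mu$, the worst-case excess risk of our learner is at most
\[
M_n(\mu)+2\Rad_N(\mu)+\widetilde O\big((n/N)^{1/4}\big),
\]
where $\Rad_N$ is a Rademacher complexity of the model.
For the zero-one loss it is also at most
\[
(1+\epsilon)M_n(\mu)+2\Rad_N(\mu)+O_\epsilon\big(\sqrt{n/N}\big)
\]
for every $\epsilon>0$.
No method has worst-case excess risk below $M_n(\mu)$ on any $\mu$, whatever the amount of unlabeled data.
So these bounds say where the gain saturates.
We also show that the term $\sqrt{n/N}$ is unavoidable, even when $\Rad_N$ is much smaller.

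\section{Preliminaries}

This section fixes the learning problem and the benchmark.

\subsection{Supervised Ordinal Regression}

Let $\X$ be the input space, $\Y=\{1,\dots,K\}$ the label space with $K\ge2$, and $\Z=\X\times\Y$.
Let $\A$ be a set of predictions and $\ell:\A\times\Y\to[0,1]$ a loss.
For $f:\X\to\A$ and $z=(x,y)$ we write $\ell(f,z)=\ell(f(x),y)$.
The risk of $f$ under a distribution $P$ on $\Z$ is $\Risk_P(f)=\E_{Z\sim P}\,\ell(f,Z)$.
A \emph{model} is a nonempty set $\G$ of functions $\X\to\A$.

Taking $\A=\Y$ gives the absolute, zero-one and squared task losses, after scaling to $[0,1]$.
The usual model consists of the threshold functions $g(x)=1+\sum_{i<K}\mathbf 1[f(x)>\theta_i]$.
Taking for $\A$ a bounded set of vectors $(\theta_i-f(x))_{i<K}$ gives the all threshold, immediate threshold and least-squares surrogate losses.

A \emph{learner} maps data to a function $\X\to\A$.
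It may be randomized, and its output need not lie in $\G$.
If a learner $B$ outputs $\hat f$ on data from $P$, its excess risk is
\[
\Exc(B,P)=\E\,\Risk_P(\hat f)-\inf_{g\in\G}\Risk_P(g).
\]
As usual, we take $\G$ countable and all learners measurable.
We write $\nu[h]=\int h\,d\nu$ and $[n]=\{1,\dots,n\}$.

\subsection{Learning with a Known Input Distribution}

Let $\PP(\mu)$ be the set of \emph{all} distributions on $\Z$ with input distribution $\mu$.
Define
\[
\Exc(B,\mu)=\sup_{P\in\PP(\mu)}\Exc(B,P),
\qquad
M_m(\mu)=\inf_B\Exc(B,\mu).
\]
The infimum is over learners that receive $m$ i.i.d.\ labeled points.
They may depend on $\mu$, so they can generate unlabeled data themselves.
Hence $\Exc(B,\mu)\ge M_n(\mu)$ for every semi-supervised learner $B$ with $n$ labels.

We measure the size of the model by
\[
\Rad_N(\mu)=\E\sup_{g\in\G}\frac1N\sum_{i=1}^N\sum_{y\in\Y}\xi_{iy}\,\ell(g(X_i),y),
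\]
where the $X_i$ are i.i.d.\ from $\mu$ and the $\xi_{iy}$ are independent uniform signs.
This is at most the sum over $y$ of the Rademacher complexities of the classes $\{x\mapsto\ell(g(x),y)\}$.
Tsuchiya et al.\ (2021) bound the latter for the three surrogate losses.

\section{Proposed Framework}

We are given $n\ge1$ labeled points $Z_1,\dots,Z_n$ from $P\in\PP(\mu)$ and $n_{\mathrm U}\ge0$ unlabeled points from $\mu$, all independent.
Counting the test point, there are $N=n+n_{\mathrm U}+1$ inputs.

\medskip\noindent\textbf{The Pool Game.}
For a pool $s\in\X^N$ and a labeling $\mathbf y\in\Y^N$, let $\mu_s$ be the empirical distribution of $s$, and let $P_{s,\mathbf y}$ be that of the pairs $(s_i,y_i)$.
The \emph{value of the pool} is
\[
V_n(s)=\inf_B\max_{\mathbf y\in\Y^N}\Exc(B,P_{s,\mathbf y}),
\]
where $B$ receives $n$ i.i.d.\ points from $P_{s,\mathbf y}$.
Fix a learner $B_s$ that attains this value within $1/N$ and does not depend on the order of $s$.
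We assume that this choice is measurable in $s$.
Such a choice exists whenever $\X$ is countable or $\A$ is finite.

\medskip\noindent\textbf{The Learner.}
The learner $B^\star$ predicts at a point $x$ as follows.
\begin{enumerate}
\item Let $s$ consist of the labeled inputs, the unlabeled inputs and $x$.
\item Draw $i_1,\dots,i_n$ independently and uniformly from $[N]$. Rename their distinct values $1,2,\dots$ in order of first appearance, obtaining $i_1',\dots,i_n'\in[n]$.
\item Run $B_s$ on $Z_{i_1'},\dots,Z_{i_n'}$ and evaluate its output at $x$.
\end{enumerate}
The second step imitates sampling from the pool with replacement.
Reductions of this type are standard.
Asilis et al.\ (2025) use one to compare known and unknown input distributions in the worst case over $\mu$.

\begin{lemma}\label{lem:pool}
For every $\mu$, $\ \Exc(B^\star,\mu)\le\E_{S\sim\mu^N}V_n(S)+(n+1)/N$.
\end{lemma}
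The proof is in Appendix~\ref{app:pool}.

\medskip\noindent\textbf{What Remains to Be Shown.}
We must compare $V_n(S)$ with $M_n(\mu)$ for the \emph{same} $\mu$.
The difficulty is that the labels in the pool game are chosen after the pool is seen.
For example, they can be made to disagree on pairs of nearby points.
A subsample of size $n$ can reveal such a pattern whenever $N\ll n^2$.
It then resembles a sample from no member of $\PP(\mu)$, and an optimal learner for $\mu$ may fail on it.

\section{Theoretical Analysis}

We first bound the value of a random pool and then show that the bound is tight.

\subsection{Excess Risk Bound}

Let $\pi$ be the product of $\mu$ and the uniform distribution on $\Y$.
For $\delta\in(0,1)$, define $M_m^\delta(\mu)$ like $M_m(\mu)$, except that the learner is trained on $(1-\delta)P+\delta\pi$.
It is still evaluated on $P$.
The cost of this label noise is controlled by
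\[
\kappa=\sup_{a,a'\in\A}\frac1K\sum_{y\in\Y}\big(\ell(a,y)-\ell(a',y)\big)\in[0,1].
\]
Losses with $\kappa=0$ are called symmetric, and their tolerance of uniform label noise is well known (Ghosh et al., 2017).
The zero-one loss is symmetric, for deterministic and for randomized predictions.

\begin{lemma}\label{lem:noise}
\textup{(a)} For every loss, $M_m^\delta(\mu)\le(M_m(\mu)+\delta\kappa)/(1-\delta)$.

\noindent\textup{(b)} Let $\A=[1,K]$, $\ell(a,y)=(a-y)^2/(K-1)^2$ and $c=(K+1)/2$.
If $\G$ is closed under $g\mapsto c+(1-\delta)(g-c)$, then $M_m^\delta(\mu)\le M_m(\mu)/(1-\delta)^2$.
\end{lemma}

The next theorem is our main result.
The parameters $m$ and $\delta$ occur only in the analysis, and $B^\star$ does not depend on them.

\begin{theorem}[Optimality on every input distribution]\label{thm:main}
Let $1\le m\le n$ and $\delta\in(0,1)$. Put
\[
\tau=\max\Big\{\delta,\,1-\frac mn\Big\},
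\qquad
\Delta=\ln\Big(\frac{64K}{\delta}\Big)\sqrt{\frac{K\ln(2K)}{\delta\tau}\cdot\frac nN}.
\]
For every loss, every model and every input distribution $\mu$,
\[
\E_{S\sim\mu^N}V_n(S)\le M_m^\delta(\mu)+2\Rad_N(\mu)+29\Delta .
\]
Consequently, $\Exc(B^\star,\mu)\le M_m^\delta(\mu)+2\Rad_N(\mu)+30\Delta$.
\end{theorem}

\begin{corollary}\label{cor:main}
The following bounds hold for every $\mu$. Each constant depends only on its subscripts.

\noindent\textup{(a)} For every loss and model,
\[
M_n(\mu)\le\Exc(B^\star,\mu)\le M_n(\mu)+2\Rad_N(\mu)+C_K\Big(\frac nN\Big)^{1/4}\ln\frac{eN}{n}.
\]
\textup{(b)} For every loss and model, if $\epsilon>0$ and $1\le m\le(1-\epsilon)n$, then
\[
\Exc(B^\star,\mu)\le M_m(\mu)+2\Rad_N(\mu)+C_{K,\epsilon}\Big(\frac nN\Big)^{1/3}\ln\frac{eN}{n}.
\]
\textup{(c)} Let $\delta\in(0,1)$. If the loss is symmetric, or if Lemma~\ref{lem:noise}(b) applies, then
\[
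\Exc(B^\star,\mu)\le(1-\delta)^{-2}M_n(\mu)+2\Rad_N(\mu)+C_{K,\delta}\sqrt{n/N}.
\]
\end{corollary}
Lemma~\ref{lem:noise} and Corollary~\ref{cor:main} are proved in Appendix~\ref{app:noise}, and Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

For an example, fix $K$ and take threshold functions with $f$ linear on $\mathbb R^d$.
For any task loss, $\ell(g(x),y)$ is a fixed affine combination of $K-1$ indicators of halfspaces, so $\Rad_N(\mu)=O(\sqrt{d/N})$.
Hence $\widetilde O(n/\epsilon^4+d/\epsilon^2)$ unlabeled points bring $B^\star$ within $\epsilon$ of $M_n(\mu)$ on every input distribution.

\medskip\noindent\textbf{Idea of the Proof.}
We make an optimal learner for $\mu$ robust.
We run it on random perturbations of the sample, in which some points are replaced by draws from $\pi$, and combine the outputs by exponential weights on held-out labels.
The risk is then bounded by a log-partition function.
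Next we move the adversary from $\mu_S$ to $\mu$ in small steps, labeling each new piece of mass by the best response to the gradient of that function.
The adversary loses only the sampling error of the gradient.
Because of the perturbations, the squared norm of the gradient is bounded by a relative entropy, and this entropy is also the derivative with respect to the temperature.
Raising the temperature along the path therefore cancels the main part of the error.

The greedy path is related to sampling arguments for dense constraint satisfaction problems (Goldreich et al., 1998; Alon et al., 2003; Mathieu and Schudy, 2008).
Measuring a function by the complexity of its gradients follows Eldan (2018).
The closest result is that of Blanc and Valiant (2025).
They show that subsampling protects an algorithm against adversaries who see the sample, with a pool whose size is a superlinear polynomial in $n$.
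We obtain a pool of linear size by changing the algorithm.

\subsection{Lower Bounds}

Some term that depends on the model is necessary.
For every $\epsilon\in(0,1/4)$ and $N$, Golovnev et al.\ (2019) give a model of binary classifiers and a family of input distributions with the following properties.
Under each distribution the model has a $2\epsilon$-cover of size two.
Yet every learner with $N$ labels has, on some noiseless instance, error above $1/16$ with probability above $1/16$.
There $M_n(\mu)\le2\epsilon+O(n^{-1/2})$, while no learner has small excess risk on the whole family.

One might expect $\Rad_N$ to be the only necessary remainder, because it controls the estimation of all risks in the model.
This is false.

\begin{theorem}[The ratio term is necessary]\label{thm:lower}
Let the labels be $\pm1$, $\A=[-1,1]$ and $\ell(a,y)=(1-ay)/2$.
This is the zero-one loss of a randomized prediction with mean $a$.
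Fix $p\in(1,2)$ and let $N=\lceil n^p\rceil$.
There is an absolute constant $c>0$ such that, for all large $n$, there are a finite model and a finite family of input distributions with these properties.
\begin{enumerate}
\item Every $\mu$ in the family has $\Rad_N(\mu)=O(n\sqrt{\ln n}/N)=o(\sqrt{n/N})$.
\item For every learner $B$ with $n$ labeled and $N-n-1$ unlabeled points, some $\mu$ in the family has
\[
\Exc(B,\mu)\ge1.002\,M_n(\mu)+c\sqrt{n/N}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.
Since this loss is symmetric, the order of the last term in Corollary~\ref{cor:main}(c) is optimal among all learners, for each small fixed $\delta$.
In the construction, coincidences between labeled inputs identify the best member of the model.
A learner can read them only if it knows which inputs are rare, and $N$ unlabeled points do not tell it.

\section{Implementation}

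\noindent\textbf{Solving the Pool Game.}
If $\A$ is finite, $V_n(s)$ and $B_s$ are given by a linear program.
The variables are the probabilities of each prediction at each pool point, for each labeled sample.
There is one risk constraint for each labeling of the pool.
The program has exponential size, so our results concern samples and not running time.

\medskip\noindent\textbf{A Bound That Needs No Labels.}
The value $V_n(S)$ depends only on the inputs.
By Lemma~\ref{lem:pool}, the mean of $V_n(S)+(n+1)/N$ bounds the excess risk of $B^\star$ on every input distribution.
By Theorem~\ref{thm:main}, this bound is close to $M_n(\mu)$.
Thus the benchmark can be certified from a pool of $N$ inputs, up to our remainders.

\medskip\noindent\textbf{Outputs Inside the Model.}
Suppose that all learners, including those defining $M_m$, $M_m^\delta$ and $V_n$, must output a member of $\G$.
Lemma~\ref{lem:noise}(a) and the first inequality of Theorem~\ref{thm:main} keep their proofs, since the learners built there return an output of the given learner.

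\section{Conclusions}

We showed that one semi-supervised learner is nearly optimal on every input distribution, for every model and bounded loss on a finite label set.
Once the pool is large enough for uniform convergence, the distance from the optimum is governed by the fraction of labeled points.
For the class of symmetric losses, the square root of this fraction is the right order.
We did not determine the best exponent for other losses, including the absolute loss with $K>2$, nor for models of deterministic classifiers under the zero-one loss.
Finding models for which the pool game can be solved efficiently is also open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski (2003). Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.} 67.

J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng (2025). Proper learnability and the role of unlabeled data. arXiv:2502.10359.

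M.-F. Balcan and A. Blum (2010). A discriminative model for semi-supervised learning. \emph{J. ACM} 57.

S. Ben-David, T. Lu and D. P\'al (2008). Does unlabeled data provably help? \emph{COLT}.

G. Benedek and A. Itai (1991). Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.} 86.

G. Blanc and G. Valiant (2025). Adaptive and oblivious statistical adversaries are equivalent. \emph{STOC}.

N. Cesa-Bianchi and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

M. Darnst\"adt and H. U. Simon (2011). Smart PAC-learners. \emph{Theoret. Comput. Sci.} 412.

M. Darnst\"adt, H. U. Simon and B. Sz\"or\'enyi (2013). Unlabeled data does provably help. \emph{STACS}.

D. Dubhashi and D. Ranjan (1998). Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13.

R. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni (1994). A metric entropy bound is not sufficient for learnability. \emph{IEEE Trans. Inform. Theory} 40.

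S. Dughmi and A. F. Pour (2026a). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.

S. Dughmi and A. F. Pour (2026b). Relatively smart II: tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

R. Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28.

A. Ghosh, H. Kumar and P. S. Sastry (2017). Robust loss functions under label noise for deep neural networks. \emph{AAAI}.

O. Goldreich, S. Goldwasser and D. Ron (1998). Property testing and its connection to learning and approximation. \emph{J. ACM} 45.

A. Golovnev, D. P\'al and B. Sz\"or\'enyi (2019). The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515.

C. G\"opfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner (2019). When can unlabeled data improve the learning rate? arXiv:1905.11866.

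W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

C. Mathieu and W. Schudy (2008). Yet another algorithm for dense max cut: go greedy. \emph{SODA}.

A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. \emph{ALT}.

F. Pedregosa, F. Bach and A. Gramfort (2017). On the consistency of ordinal regression methods. \emph{JMLR} 18.

T. Sakai, M. C. du Plessis, G. Niu and M. Sugiyama (2017). Semi-supervised classification based on classification from positive and unlabeled data. \emph{ICML}.

T. Steinke and L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. \emph{COLT}.

T. Tsuchiya, N. Charoenphakdee, I. Sato and M. Sugiyama (2021). Semi-supervised ordinal regression based on empirical risk minimization. \emph{Neural Computation} 33. arXiv:1901.11351.
\par}

\appendix

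\section{Proof of Lemma~\ref{lem:pool}}\label{app:pool}

Fix $P\in\PP(\mu)$.
Give the unlabeled points and the test point their hidden labels, so that $Z_1,\dots,Z_N$ are i.i.d.\ from $P$ and $Z_N$ is the test point.
Let $S$ be their inputs and $\hat P$ their empirical distribution.
Let $f$ be the output of $B_S$ on $Z_{i_1},\dots,Z_{i_n}$.
Given $Z_1,\dots,Z_N$, this sample is i.i.d.\ from $\hat P$. Hence
\[
\E\,\Risk_{\hat P}(f)\le\E\inf_g\Risk_{\hat P}(g)+\E V_n(S)+\frac1N\le\inf_g\Risk_P(g)+\E V_n(S)+\frac1N .
\]
Now fix $i_1,\dots,i_n$ and an index $i$ different from all of them.
Some permutation of $[N]$ sends each $i_j$ to $i_j'$ and sends $i$ to $N$.
The points are exchangeable and $B_S$ ignores the order of $S$.
So $\E\,\ell(f,Z_i)$ equals the expected test loss of $B^\star$ given $i_1,\dots,i_n$.
There are at least $N-n$ such indices $i$, and the loss lies in $[0,1]$.
The expected test loss of $B^\star$ is therefore at most $\E\,\Risk_{\hat P}(f)+n/N$. \qed

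\section{Proofs of Lemma~\ref{lem:noise} and Corollary~\ref{cor:main}}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $P\in\PP(\mu)$ and $P'=(1-\delta)P+\delta\pi$, which also lies in $\PP(\mu)$.
Train on $P'$ a learner that attains $M_m(\mu)$ within $\epsilon$, and call its output $f$.
Then $\E\,\Risk_{P'}(f)-\Risk_{P'}(g)\le M_m(\mu)+\epsilon$ for all $g\in\G$.
Part (a) follows from $\Risk_{P'}=(1-\delta)\Risk_P+\delta\Risk_\pi$ and $\Risk_\pi(g)-\Risk_\pi(f)\le\kappa$.

For (b), translate labels and predictions so that $c=0$.
The regression function of $P'$ is $1-\delta$ times that of $P$, so
\[
\Risk_{P'}(f)-\Risk_{P'}\big((1-\delta)g\big)=(1-\delta)^2\Big(\Risk_P\big(f/(1-\delta)\big)-\Risk_P(g)\Big).
\]
Output $f/(1-\delta)$ clipped to $\A$. Clipping does not increase the risk.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For $\delta\le1/2$, Lemma~\ref{lem:noise}(a) gives $M_m^\delta\le M_m+4\delta$.
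For (a), apply Theorem~\ref{thm:main} with $m=n$ and $\delta=\frac12(n/N)^{1/4}$.
For (b), take $\delta=\frac12(n/N)^{1/3}$ and use $\tau\ge\epsilon$.
For (c), take $m=n$ and use Lemma~\ref{lem:noise}.
In the symmetric case all predictors have the same risk under $\pi$, so $M_n\ge0$ and $M_n/(1-\delta)\le M_n/(1-\delta)^2$.
\end{proof}

\section{Technical Lemmas}

The first lemma is a version, with an offset, of the vector contraction inequality of Maurer (2016).

\begin{lemma}\label{lem:contr}
Let $s$ range over a finite set, and let $u^s_{iy}$ and $o(s)$ be real numbers.
For independent uniform signs $\sigma_i$ and $\xi_{iy}$,
\[
\E\max_s\Big[\sum_i\sigma_i\max_yu^s_{iy}-o(s)\Big]\le\E\max_s\Big[\sum_{i,y}\xi_{iy}u^s_{iy}-o(s)\Big].
\]
\end{lemma}
\begin{proof}
We replace one index $i$ at a time and absorb the others into $o$, so it suffices to treat a single index.
The left side then equals $\frac12\max_{s,s'}[\max_yu^s_y-\max_yu^{s'}_y-o(s)-o(s')]$.
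By Jensen's inequality,
\[
\max_yu^s_y-\max_yu^{s'}_y\le\max_y|u^s_y-u^{s'}_y|\le\E\Big|\sum_y\xi_y(u^s_y-u^{s'}_y)\Big|.
\]
Move the expectation outside the maximum over $s,s'$.
The absolute value can then be dropped, by symmetry in $s$ and $s'$.
The maximum splits into two terms, and the expectation of each is the right side of the lemma.
\end{proof}

From now on put
\[
\iota=\frac{n\ln(2K)}{N}.
\]
The next lemma bounds the sampling error of a best response that depends on the whole pool.
It conditions on a double sample, as in Steinke and Zakynthinou (2020).

\begin{lemma}\label{lem:sampling}
Fix $w\in[0,1]$.
For each $s\in\X^N$, let $P^s\in\PP((1-w)\mu_s+w\mu)$ and $g^s\in\G$.
Let $h_j:\Z^n\times\Z\to[-\Lambda_j,\Lambda_j]$ be finitely many functions that do not depend on $s$.
Let $c_j\ge0$ and $\lambda_j>0$ be constants with $K\lambda_j^2\Lambda_j^2\le1$. Define
\[
u^s(x,y)=\sum_jc_j\,\E_{W\sim(P^s)^n}h_j(W;x,y)-\ell(g^s(x),y),
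\qquad U^s(x)=\max_yu^s(x,y).
\]
Let $S\sim\mu^N$ and, given $S$, let $W\sim(P^S)^n$. Then
\[
\E\,(\mu_S-\mu)[U^S]\le2\Rad_N(\mu)+\sum_jc_j\Big(\frac32K\lambda_j\,\E\,\pi[h_j(W;\cdot)^2]+\frac{4\iota}{\lambda_j}\Big).
\]
\end{lemma}
\begin{proof}
Draw $2N$ independent points $x_i^+,x_i^-$ from $\mu$ and independent signs $\sigma_i$.
Put $S=(x_i^{\sigma_i})_i$ and $S'=(x_i^{-\sigma_i})_i$.
These are independent samples from $\mu^N$, so
\begin{equation}\label{eq:sym}
\E\,(\mu_S-\mu)[U^S]=\E\,\frac1N\sum_i\sigma_i\big(U^S(x_i^+)-U^S(x_i^-)\big).
\end{equation}
Condition on the $2N$ points, and let $s$ range over the finitely many possible values of $S$.
Let $\bar\mu$ be the empirical distribution of the $2N$ points.
Let $\bar P$ be the product of $(1-w)\bar\mu+w\mu$ and the uniform distribution on $\Y$.
Since $\mu_s\le2\bar\mu$, we have $P^s\le2K\bar P$ as measures, for every $s$.

Let $a(W)$ be a bounded vector-valued function, $\xi$ a vector of independent signs, and $\lambda>0$. We claim that
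\begin{equation}\label{eq:max}
\E_\xi\max_s\,\E_{W\sim(P^s)^n}\Big[\langle\xi,a(W)\rangle-\frac\lambda2\|a(W)\|_2^2\Big]\le\frac{N\iota}{\lambda}.
\end{equation}
By Jensen's inequality, $\lambda$ times the maximum is at most
\[
n\ln(2K)+\ln\E_{W\sim\bar P^n}\exp\Big(\lambda\langle\xi,a(W)\rangle-\frac{\lambda^2}2\|a(W)\|_2^2\Big).
\]
For each $W$ the exponential has mean at most one over $\xi$.
So the logarithm has nonpositive mean, and \eqref{eq:max} follows.

Put $q_j(W;x)=\sum_yh_j(W;x,y)^2$ and
\[
o^\pm(s)=\sum_j\frac{c_j\lambda_j}2\,\E_{W\sim(P^s)^n}\sum_iq_j(W;x_i^\pm).
\]
For each choice of sign, bound $\pm\sum_i\sigma_iU^S(x_i^\pm)-o^\pm(S)$ by its maximum over $s$ and apply Lemma~\ref{lem:contr}.
Then take the maximum separately in the loss term and in each term $j$, and apply \eqref{eq:max} to $a(W)=(h_j(W;x_i^\pm,y))_{i,y}$. This gives
\[
\E_\sigma\Big[\pm\sum_i\sigma_iU^S(x_i^\pm)-o^\pm(S)\Big]\le\E_\xi\sup_g\sum_{i,y}\xi_{iy}\ell(g(x_i^\pm),y)+\sum_j\frac{c_jN\iota}{\lambda_j}.
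\]
Add the two inequalities, divide by $N$ and average over the points. Then \eqref{eq:sym} is at most
\begin{equation}\label{eq:ab}
2\Rad_N(\mu)+\sum_jc_j\Big(\frac{2\iota}{\lambda_j}+\frac{\lambda_j}2(a_j+b_j)\Big),
\end{equation}
where $a_j=\E\,\mu_S[q_j(W;\cdot)]$ and $b_j=\E\,\mu_{S'}[q_j(W;\cdot)]$.
Since $S'$ is independent of $(S,W)$, we have $b_j=K\,\E\,\pi[h_j(W;\cdot)^2]$.

It remains to bound $a_j$.
Let $Q=K\Lambda_j^2$, so that $0\le q_j\le Q$.
Apply \eqref{eq:max} with $\xi=\sigma$, $\lambda=2/(3Q)$ and $a(W)=(q_j(W;x_i^+)-q_j(W;x_i^-))_i$.
Using $(q-q')^2\le Q(q+q')$ for $q,q'\in[0,Q]$, we get
\[
a_j-b_j\le\tfrac13(a_j+b_j)+\tfrac32Q\iota,
\qquad\text{that is,}\qquad a_j\le2b_j+\tfrac94Q\iota .
\]
Substitute this into \eqref{eq:ab} and use $\lambda_jQ\le1/\lambda_j$.
\end{proof}

\section{Analysis of the Pool Game (Proof of Theorem~\ref{thm:main})}\label{app:main}

The second inequality follows from the first and Lemma~\ref{lem:pool}, because $(n+1)/N\le\Delta$.
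For the first we may assume $\iota\le1$, since otherwise $\Delta>2$.
Put $\Lambda=\ln(64K/\delta)>4.8$, and define $\alpha\in[\delta/2,\delta]$ by $(1-\alpha)^2=1-\delta$.
Fix $\epsilon>0$ and a learner $A$ that attains $M_m^\delta(\mu)$ within $\epsilon$.

\medskip\noindent\textbf{Step 1: The potential.}
Let $J\subseteq[m]$ contain each index independently with probability $\alpha$. Put
\[
\Itr=[m]\setminus J,\qquad \Ival=J\cup\{m+1,\dots,n+1\}.
\]
Let $\omega$ consist of the internal randomness of $A$ and of pairs $\omega_i=(b_i,\zeta_i)$ for $i\in[m]$.
Here $b_i\sim\mathrm{Bernoulli}(\alpha)$ and $\zeta_i\sim\pi$, and all these variables are independent of each other and of $J$.
For $z\in\Z^{n+1}$, put $\tilde z_i=z_i$ if $i\in\Itr$ and $b_i=0$, and $\tilde z_i=\zeta_i$ otherwise.
Let $f_\omega$ be the output of $A$ on $\tilde z_1,\dots,\tilde z_m$.
It does not depend on the $z_i$ with $i\in\Ival$.
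For $\eta>0$ define
\[
F_J(z,\eta)=-\ln\E_\omega\exp\Big(-\eta\sum_{i\in\Ival}\ell(f_\omega,z_i)\Big),
\qquad
\Phi(P,\eta)=\E_J\,\E_{Z\sim P^{n+1}}\frac{F_J(Z,\eta)}{\eta|\Ival|}.
\]

We first bound the value of a pool by $\Phi$, using exponential weights (Cesa-Bianchi and Lugosi, 2006).
Consider the learner that draws $J$ and a uniform index $i\in\Ival$, draws $\omega$ from its law tilted by
\[
\exp\Big(-\eta\sum_{i'\in\Ival,\ i'<i}\ell(f_\omega,Z_{i'})\Big),
\]
and outputs $f_\omega$.
It uses only $Z_1,\dots,Z_n$, and for given $J$ and $i$ it does not use $Z_i$.
So its expected risk is the mean of $\ell(f_\omega,Z_i)$.
Hoeffding's lemma gives $\E v\le-\eta^{-1}\ln\E e^{-\eta v}+\eta/8$ for $v\in[0,1]$.
Apply it to each tilted law and sum over $i\in\Ival$.
The logarithms telescope to $F_J$, so the expected risk under any $P$ is at most $\Phi(P,\eta)+\eta/8$.
This learner depends on $\mu$, but it is a candidate in the infimum that defines $V_n(s)$. Hence
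\begin{equation}\label{eq:start}
V_n(s)\le\max_{\mathbf y}\sup_{g\in\G}\big[\Phi(P_{s,\mathbf y},\eta)-\Risk_{P_{s,\mathbf y}}(g)\big]+\frac\eta8 .
\end{equation}

In the other direction, Jensen's inequality gives $F_J\le\eta\,\E_\omega\sum_{i\in\Ival}\ell(f_\omega,z_i)$, and so $\Phi(P,\eta)\le\E\,\Risk_P(f_\omega)$.
After averaging over $J$, the input of $A$ is i.i.d.\ from $(1-\delta)P+\delta\pi$. Therefore
\begin{equation}\label{eq:end}
\Phi(P,\eta)-\Risk_P(g)\le M_m^\delta(\mu)+\epsilon
\qquad\text{for all }P\in\PP(\mu),\ g\in\G,\ \eta>0.
\end{equation}

\medskip\noindent\textbf{Step 2: The derivative in $P$.}
Let $j=(J,i)$ with $i\in[n+1]$, and let $W\in\Z^n$ be $z$ without its $i$th entry.
We write $F_J(z,\eta)$ as a function of $W$ plus a term $h_j(W;z_i)$.

If $i\in\Ival$, we call $j$ a validation pair and take
\[
h_j(W;z_i)=-\ln\E'_\omega\exp\big(-\eta\,\ell(f_\omega,z_i)\big)\in[0,\eta],
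\]
where $\E'$ refers to the law of $\omega$ tilted by the losses on the other validation points.

If $i\in\Itr$, we call $j$ a training pair.
Let $r(z')>0$ be the mean over $\omega$ of the exponential in $F_J$ when $\tilde z_i$ is set to $z'$.
Then $e^{-F_J}=\alpha\pi[r]+(1-\alpha)r(z_i)$.
With $\rho=r/\pi[r]$, which depends only on $j$, $W$ and $\eta$, define
\[
h_j(W;z_i)=-\ln\big(\alpha+(1-\alpha)\rho(z_i)\big),
\qquad
H_j(W)=\pi\big[(\sqrt\rho-1)^2\big].
\]

Put $c_j=\Pr(J)/(\eta|\Ival|)$.
The derivative of $\Phi(P,\eta)-\Risk_P(g)$ in the direction of a signed measure $D$ of total mass zero is $D[u]$, where
\begin{equation}\label{eq:grad}
u(x,y)=\sum_jc_j\,\E_{W\sim P^n}h_j(W;x,y)-\ell(g(x),y).
\end{equation}
We have $\E[1/(|J|+1)]\le1/((m+1)\alpha)$ and $|\Ival|=|J|+n-m+1$.
So $\E[m/|\Ival|]\le2/\tau$, and
\begin{equation}\label{eq:weights}
\sum_{j\text{ validation}}c_j=\frac1\eta,
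\qquad
\sum_{j\text{ training}}c_j\le\frac2{\tau\eta}.
\end{equation}

\medskip\noindent\textbf{Step 3: The derivative in $\eta$.}
Let $\Gamma_0$ be the law of $\omega$, and let $\Gamma$ be its tilt by the exponential in $F_J$.
Direct differentiation gives
\[
\partial_\eta(F_J/\eta)=-\KL(\Gamma\|\Gamma_0)/\eta^2 .
\]
Since $\Gamma_0$ is a product measure, $\KL(\Gamma\|\Gamma_0)$ is at least the sum over $i\in\Itr$ of the relative entropies of the marginals of $\omega_i$.
On $\{b_i=1\}$, the density of this marginal is $\theta\rho(\zeta_i)$ for a constant $\theta>0$.
We have $v\ln v-v+1\ge(\sqrt v-1)^2$ for $v\ge0$, and $\pi[\rho]=1$.
So the relative entropy of the marginal is at least
\[
\alpha\,\pi\big[(\sqrt{\theta\rho}-1)^2\big]\ge\alpha\big(1-\pi[\sqrt\rho]^2\big)\ge\alpha\big(1-\pi[\sqrt\rho]\big)=\frac\alpha2H_j(W),
\]
where the first inequality minimizes over $\theta$. Hence
\begin{equation}\label{eq:temp}
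-\partial_\eta\Phi(P,\eta)\ge\frac{\alpha}{2\eta}\sum_{j\text{ training}}c_j\,\E_{W\sim P^n}H_j(W).
\end{equation}

\medskip\noindent\textbf{Step 4: The sampling error of the gradient.}
Let $P=P^S$ and $g=g^S$ be as in Lemma~\ref{lem:sampling}, let $u$ be given by \eqref{eq:grad}, and put $U=\max_yu$.
We show that
\begin{equation}\label{eq:error}
\E\,(\mu_S-\mu)[U]\le2\Rad_N(\mu)+5.5\sqrt{K\iota}+\frac{768K\Lambda^2\iota}{\delta\tau\eta}+\frac\alpha4\sum_{j\text{ training}}c_j\,\E H_j(W).
\end{equation}

For a training pair we have $h_j\le\ln(1/\alpha)\le\Lambda$ and $|h_j|\le|\ln\rho|$.
If $\rho\ge1/4$, then $|\ln\rho|\le4|\sqrt\rho-1|$.
If $\rho<1/4$, then $0\le h_j\le\Lambda\le2\Lambda|\sqrt\rho-1|$.
Thus $\bar h_j=\max\{h_j,-\Lambda\}$ satisfies
\[
|\bar h_j|\le\Lambda,\qquad \pi[\bar h_j^2]\le4\Lambda^2H_j .
\]
Where $\bar h_j\ne h_j$ we have $\rho>e^\Lambda>4$, and there
\[
\bar h_j-h_j\le\ln\rho-\Lambda\le e^{-\Lambda}\rho\le4e^{-\Lambda}(\sqrt\rho-1)^2 .
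\]
Since $4Ke^{-\Lambda}=\delta/16\le\alpha/8$, it follows that $K\pi[\bar h_j-h_j]\le\frac\alpha8H_j$.

Let $\bar U$ be defined like $U$, with $\bar h_j$ in place of $h_j$ for the training pairs.
Then $U\le\bar U$.
Bounding a maximum over labels by a sum gives
\[
\E\,\mu[\bar U-U]\le\frac\alpha8\sum_{j\text{ training}}c_j\,\E H_j(W).
\]
Now apply Lemma~\ref{lem:sampling} to $\bar U$.
For validation pairs take $\Lambda_j=\eta$ and $\lambda_j=\sqrt{\iota/K}/\eta$.
By \eqref{eq:weights}, they contribute at most $5.5\sqrt{K\iota}$ in total.
For training pairs take $\Lambda_j=\Lambda$ and $\lambda_j=\alpha/(48K\Lambda^2)$.
Each contributes at most
\[
c_j\Big(\frac\alpha8\,\E H_j(W)+\frac{192K\Lambda^2\iota}{\alpha}\Big).
\]
Both choices satisfy $K\lambda_j^2\Lambda_j^2\le1$.
Summing, and using \eqref{eq:weights} and $\alpha\ge\delta/2$, proves \eqref{eq:error}.

\medskip\noindent\textbf{Step 5: The path from $\mu_S$ to $\mu$.}
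Fix $\eta_0>0$ and an integer $T$.
For each pool $S$, choose $\mathbf y$ and $g$ that attain the right side of \eqref{eq:start} at $\eta_0$ within $\epsilon$.
Put $P_0=P_{S,\mathbf y}$ and $\eta_t=\eta_0(1-t/(2T))$.

Given $P_t$ with $t<T$, let $u_t$ be the gradient \eqref{eq:grad} at $(P_t,\eta_t)$, and put $U_t=\max_yu_t$.
Let $Q_t\in\PP(\mu)$ give each $x$ the first label that maximizes $u_t(x,\cdot)$. Set
\[
P_{t+1}=P_t+\frac{Q_t-P_0}{T}.
\]
Then $P_t=(1-t/T)P_0+T^{-1}\sum_{t'<t}Q_{t'}$.
This is a probability distribution determined by $S$, with input distribution $(1-t/T)\mu_S+(t/T)\mu$.
So \eqref{eq:error} applies at every step, and $P_T\in\PP(\mu)$.

Let $\Psi_t=\Phi(P_t,\eta_t)-\Risk_{P_t}(g)$.
The potential is a polynomial in $P$.
Its kernel is bounded, together with two derivatives in $\eta$, on $[\eta_0/2,\eta_0]$.
Hence, uniformly in $S$ and $t$,
\[
\Psi_{t+1}-\Psi_t=\frac1T\Big((Q_t-P_0)[u_t]-\frac{\eta_0}2\,\partial_\eta\Phi(P_t,\eta_t)\Big)+O(T^{-2}).
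\]
By the choice of $Q_t$, the first term in the parentheses is at least $-(\mu_S-\mu)[U_t]$.
By \eqref{eq:temp} and $\eta_t\le\eta_0$, the mean of the second is at least $\frac\alpha4\sum_{j\text{ training}}c_j\,\E H_j(W)$.
This cancels the last term of \eqref{eq:error}.
Using $\eta_t\ge\eta_0/2$, we obtain
\[
\E[\Psi_t-\Psi_{t+1}]\le\frac1T\Big(2\Rad_N(\mu)+5.5\sqrt{K\iota}+\frac{1536K\Lambda^2\iota}{\delta\tau\eta_0}\Big)+O(T^{-2}).
\]
Sum over $t$, and use \eqref{eq:start} for $\Psi_0$ and \eqref{eq:end} for $\Psi_T$.
Letting $T\to\infty$ gives
\[
\E V_n(S)\le M_m^\delta(\mu)+2\epsilon+2\Rad_N(\mu)+5.5\sqrt{K\iota}+\frac{1536\Delta^2}{\eta_0}+\frac{\eta_0}8,
\]
since $\Delta^2=K\Lambda^2\iota/(\delta\tau)$.
The best $\eta_0$ makes the last two terms sum to $2\sqrt{192}\,\Delta<27.8\Delta$.
Also $5.5\sqrt{K\iota}\le5.5\Delta/\Lambda<1.2\Delta$.
Letting $\epsilon\to0$ completes the proof. \qed

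\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{The construction.}
Put $q=1/400$ and $c_1=10^{-7}$, and fix an integer $C_1\ge1000/(c_1q^2)$. Let
\[
k=C_1N,\qquad L=\Big\lfloor\exp\Big(\frac{c_1n^2}{2k}\Big)\Big\rfloor,\qquad
\beta=\sqrt{\frac{\ln L}{n}},\qquad \gamma=10\beta,\qquad b=\frac\beta{10}.
\]
As $n\to\infty$, the ratio $\beta/\sqrt{n/N}$ tends to a positive absolute constant.
Both $n^{-1/2}$ and $n/k$ are $o(\beta)$.

An input is $x=(r,(u_l,\sigma_l)_{l\in[L]})$.
It has a \emph{region} $r\in\{0,1\}$, \emph{cells} $u_l\in[k]$ and \emph{signs} $\sigma_l\in\{\pm1\}$.
Let $\mathcal C$ be a family of at most $(2k)^{n+1}$ functions $[k]\to\{\pm1\}$ whose uniformly random member has uniform, $(n+1)$-wise independent values.
One can take a fixed bit of the polynomials of degree at most $n$ over a field of characteristic two and size in $[k,2k)$.
The model consists of the functions
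\[
g_{l,\chi}(x)=\begin{cases}\sigma_l&(r=0),\\ \gamma\,\sigma_l\,\chi(u_l)&(r=1),\end{cases}
\qquad l\in[L],\ \chi\in\mathcal C .
\]

The input distributions are indexed by arrays $\theta\in[k]^{L\times2N}$.
Under $\mu_\theta$ all components of $x$ are independent, and the region and the signs are uniform.
With probability $1-q$, the cell $u_l$ is uniform on $[k]$, and we call the draw \emph{regular}.
Otherwise $u_l=\theta_{l,I}$ for a uniform index $I\in[2N]$, and we call the draw a \emph{decoy}.

Massart's bound for finite classes, applied to the two regions separately, gives
\[
\Rad_N(\mu_\theta)\le\sqrt{\frac{2\ln L}{N}}+\gamma\sqrt{\frac{2\ln(L|\mathcal C|)}{N}}=O\Big(\frac{n\sqrt{\ln n}}{N}\Big).
\]
This is the first claim.
For the second, define the \emph{score} of $f$ as $\E[Yf(X)\mid r=0]+\E[Yf(X)\mid r=1]$.
The risk of $f$ is $1/2$ minus a quarter of its score.

\medskip\noindent\textbf{Known input distribution.}
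We show that, uniformly in $\theta$,
\begin{equation}\label{eq:known}
4M_n(\mu_\theta)\le10\beta+o(\beta).
\end{equation}
Fix any $P\in\PP(\mu_\theta)$.
Let $\Omega_l\subseteq[k]$ be the set of cells that do not occur in row $l$ of $\theta$.
There are at least $(1-q)k$ of them, and each has probability $(1-q)/k$. Define
\[
a_l=\E[Y\sigma_l\mid r=0],\qquad
m_l(u)=\E[Y\sigma_l\mid r=1,u_l=u],\qquad
e_l=\frac1{|\Omega_l|}\sum_{u\in\Omega_l}m_l(u)^2 .
\]
The functions $\sigma_lm_l(u_l)$ are orthogonal, and the inner product of each with $Y$ on region $1$ is its squared norm.
Bessel's inequality gives $\sum_l\E\,m_l(u_l)^2\le1$, so $\sum_le_l\le2$.
The score of $g_{l,\chi}$ is at most $a_l+\gamma\,\E|m_l(u_l)|$, and $\E|m_l(u_l)|\le\min\{1,2q+\sqrt{e_l}\}$.
The function $f_l=\sigma_l\mathbf 1[r=0]$ has score $a_l$.

The learner splits the sample into three parts of size $\lfloor n/3\rfloor$.

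The first part estimates $e_l$.
Consider the cells of $\Omega_l$ that receive at least two points of region $1$, and let $D_l$ be their number.
In each such cell, multiply the values of $Y\sigma_l$ at the first two of these points.
Let $\hat e_l$ be the average of the products, or $0$ if there are none.
For large $n$, $\E D_l\ge n^2/(100k)$.
Increasing functions of distinct multinomial counts are negatively associated, so their sum obeys the Chernoff bound (Dubhashi and Ranjan, 1998).
Thus $D_l\ge n^2/(200k)$, except with probability $\exp(-n^2/(800k))$.
Given $D_l$, these cells form a uniform subset of $\Omega_l$.
Given the regions and the $l$th cells of all points, the products are independent with means $m_l(u)^2$.
Apply Hoeffding's inequality to the products, and its version for sampling without replacement to the cells (Hoeffding, 1963), each with deviation $1/128$. This gives
\[
\Pr\big(|\hat e_l-e_l|>1/64\big)\le5\exp(-c_1n^2/k).
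\]
By the choice of $L$, all $L$ estimates are accurate to $1/64$, except with probability $o(\beta)$.
In that case the list $\mathcal L=\{l:\hat e_l\ge1/32\}$ has at most $128$ members and contains every $l$ with $e_l>1/16$.

The second part selects the index $\hat l\in[L]$ whose $f_l$ has the largest empirical score, defined as the average of $2Yf_l(X)$.
The maximal inequality for averages of variables in $[-2,2]$ gives $\E a_{\hat l}\ge\max_la_l-5\beta$ for large $n$.

The third part selects in the same way among the $f_l$ with $l\in\mathcal L\cup\{\hat l\}$.
When the estimates are accurate, this loses $O(n^{-1/2})=o(\beta)$ in expected score.

Let $g_{l,\chi}$ be the best member of the model.
If $e_l>1/16$, then $l\in\mathcal L$ whenever the estimates are accurate, and the expected score of the learner falls short by at most $\gamma+o(\beta)$.
Otherwise $\E|m_l(u_l)|\le1/2$, and it falls short by at most $\gamma/2+5\beta+o(\beta)$.
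Both bounds equal $10\beta+o(\beta)$, which proves \eqref{eq:known}.

\medskip\noindent\textbf{Unknown input distribution.}
Draw $\theta$, $l$ and $\chi$ independently and uniformly.
Inputs come from $\mu_\theta$, and the label is $Y=\sigma_lv$ for a sign $v$.
In region $0$, $v$ is an independent sign with mean $b$.
In region $1$, $v=\chi(u_l)$ if $u_l$ is a regular draw, and $v$ is an independent uniform sign if it is a decoy.
Given $(\theta,l,\chi)$, this defines a member of $\PP(\mu_\theta)$, under which $g_{l,\chi}$ has score $b+(1-q)\gamma$.
We bound the mean score of an arbitrary learner.

\emph{The labels carry little information about $l$.}
The law of the $N$ inputs, including the test input, does not depend on $l$.
Let $\KL_l$ be the relative entropy of the law of these inputs and the $n$ labels given $l$, with respect to the law with the same inputs and independent uniform labels.
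Fix $l$. In what follows, cells and types of draws refer to coordinate $l$.
Let $\mathcal O_i$ consist of all inputs and $v_1,\dots,v_{i-1}$.
A sign with mean $\lambda$ has relative entropy at most $\lambda^2$ from a uniform sign.
The chain rule gives
\[
\KL_l\le\sum_{i=1}^n\E\big(\E[v_i\mid\mathcal O_i]\big)^2 .
\]
Condition on the regions.
A point of region $0$ contributes $b^2$.
Let $i$ be in region $1$.
For $j<i$ in region $1$, let $E_j$ be the event that $i$ and $j$ are both regular and have the same cell, so $\Pr(E_j)\le1/k$.
If no $E_j$ occurs, then $v_i$ is uniform given $\mathcal O_i$ and the types of all draws.
With $\varphi=\Pr(\bigcup_jE_j\mid\mathcal O_i)$, we get
\[
\E\big(\E[v_i\mid\mathcal O_i]\big)^2\le\E\varphi^2\le\sum_j\E[\varphi\,\mathbf 1_{E_j}].
\]
Let $G_j$ be the event that the cell of $i$ contains exactly the points $i$ and $j$.
It is determined by $\mathcal O_i$, and $\Pr(E_j\setminus G_j)\le N/k^2$.

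To bound $\varphi$ on $G_j$, condition also on the types, decoy indices and cells of the other $N-2$ points.
Fix a cell that none of them occupies.
The probability that $i$ and $j$ are both regular and land in it is at most $1/k^2$.
At least $N$ decoy indices are unused, and their entries of $\theta$ are still uniform.
So the probability that $i$ and $j$ are decoys with a common unused index and land in this cell is at least
\[
q^2\cdot\frac{N}{(2N)^2}\cdot\frac1k=\frac{q^2}{4Nk}.
\]
In both cases $v_j$ is uniform and independent of the other observed signs, so these signs do not change the odds.
Hence $\varphi\le4N/(q^2k)$ on $G_j$.
It follows that $\E\varphi^2\le5nN/(q^2k^2)$. By the choice of $C_1$,
\begin{equation}\label{eq:kl}
\KL_l\le nb^2+\frac{5n^2N}{q^2k^2}\le(0.02+o(1))\ln L .
\end{equation}
This holds for every assignment of regions.

\emph{The score on region $0$.}
Let the test point be in region $0$.
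Let $(w_{l'})$ be the posterior distribution of $l$ given the training data and the cells of the test point.
The signs of the test point are independent of these and of $l$.
So the mean score on this region is at most
\[
b\,\E\Big|\sum_{l'}w_{l'}\sigma_{l'}\Big|\le b\Big(\E\sum_{l'}w_{l'}^2\Big)^{1/2}.
\]
The last expectation is the probability that a draw from the posterior equals $l$.
By Fano's inequality and \eqref{eq:kl}, it is at most $(\max_l\KL_l+\ln2)/\ln L\le1/16$ for large $n$.
The mean score on region $0$ is therefore at most $b/4$.

\emph{The score on region $1$.}
Reveal $l$ and the types of all draws to the learner.
The sign $v$ of the test point is still uniform, unless the test point is regular and shares its cell with a labeled point.
This has probability at most $n/k$, which bounds the mean score on this region.

\medskip\noindent\textbf{Conclusion.}
Since $q\gamma=b/4$, four times the mean excess risk is at least
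\[
b+(1-q)\gamma-\frac b4-\frac nk=10.05\beta-o(\beta).
\]
So some $\theta$ has $4\Exc(B,\mu_\theta)\ge10.05\beta-o(\beta)$.
Together with \eqref{eq:known}, this gives $\Exc(B,\mu_\theta)-1.002\,M_n(\mu_\theta)\ge\beta/200$ for large $n$. \qed

\end{document}
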